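# Private Sparse Histograms in the Two-Server Model from Fair Coins and Padding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bell et al. (CCS 2022) showed that two semi-honest, non-colluding servers can compute an $(\varepsilon,\delta)$-differentially private sparse histogram with the asymptotic error of a trusted curator. For constant $\varepsilon$ and inverse-polynomial $\delta$, their cost is linear in the number of clients. We give a simpler, self-contained proof of this theorem in the same setting, namely under the decisional Diffie–Hellman assumption in the random oracle model.

We make two changes to their protocol. Each encrypted report is duplicated at most once, on a fair coin, and the table of aggregated values is padded to a public length and reshuffled before noise is added. Privacy then reduces to shifting at most six independent noise variables. Our result is asymptotic, and we do not match the concrete efficiency of the original protocol.

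## 1 INTRODUCTION

Statistics about a population can be released under differential privacy (DP) [10, 11] with little error if a trusted curator holds the data. In the *two-server model*, the curator is replaced by two servers that do not collude. Each client uploads one encrypted report, and the servers do the rest.

**Sparse histograms.** Client $i\in[n]$ holds an index $u_i$ from a large domain $D$ and a value $v_i\in[\Delta]$. The task is to estimate all the sums
$$s_x=\sum_{i:\,u_i=x}v_i,\qquad x\in D.$$
A curator can add noise to the nonzero sums and suppress the small results [7, 18]. For two servers, the expensive part is bringing equal indices together, since a sorting network costs an extra factor of $\log n$.

Bell, Gascón, Ghazi, Kumar, Manurangsi, Raykova, and Schoppmann [3] remove this factor by letting one server group the reports under pseudonyms. That server sees the sizes of the groups, and the other sees their number. Most of the proof in [3] goes into making these observations private.

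**Our contributions.** We give a simpler proof of the main theorem of [3]. The security notion and cost model are recalled in Section 2.3.

**Theorem 1** (cf. [3, Theorem 1]). *Assume decisional Diffie–Hellman (DDH) and a random oracle. Let $|D|\ge2$, $\varepsilon>0$, and $0<\delta\le1/2$. There is a protocol for $n$ clients and two semi-honest, non-colluding servers $P_1,P_2$, with one message per client and four messages between the servers, that securely implements a functionality with leakage such that:*

1. *$P_1$ obtains a histogram with $\ell_\infty$-error $O(\Delta+\Delta\log(1/\delta)/\varepsilon)$.*
2. *The output together with the leakage to either server is $(\varepsilon,\delta)$-DP.*
3. *For constant $\varepsilon$ and $\delta\ge n^{-O(1)}$, communication and computation are $O(n\log|D|)$ for the servers and $O(\log|D|)$ for each client.*

The error is $O(\Delta\log(1/\delta)/\varepsilon)$ whenever $\varepsilon=O(\log(1/\delta))$. For larger $\varepsilon$, the additive $\Delta$ is also present in [3], whose threshold exceeds $\Delta$.

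Even without its optional Poisson noise, the argument in [3] needs three ingredients that ours does not:

- a comparison of negative binomial distributions with different shape parameters (Lemmas 12, 18, and 19 and Theorem 20 there);
- a randomized family of dummy buckets added by $P_2$, with a three-case privacy analysis (Lemma 9 there);
- a separate thresholding subprotocol and nested encryption schemes.

We use no lemma from [3]. Our external tools are Hoeffding's inequality, the basic closure properties of DP, and two standard consequences of DDH.

**Related work.** The architecture is that of [3]: blinded hashes serve as pseudonyms, dummy groups hide small multiplicities, zero-valued duplicates hide large ones, and each server contributes truncated Laplace noise. Dummy groups appeared earlier in [15]. Small and large multiplicities are also treated separately in work on anonymized histograms [19, 23].

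Binomial noise is due to Dwork et al. [10], and we analyze it by the usual smoothness argument (see [14]). Balcer and Cheu [1] generate such noise by sending extra messages on coin flips. The closest relative of our coins is Nebula [21], which combines dummy groups with sample-and-threshold privacy [4]. Its coins discard reports, which causes a sampling error that grows with the count. Ours add reports of value zero and cause no error. Padding to a public length is a standard device, used for pure-DP sparse histograms in [17].

Later two-server work addresses malicious security [6] and heavy-hitter detection [2], the latter improving on [5]. We are not aware of an earlier simplification of the proof of Theorem 1.

## 2 BACKGROUND & MODEL

### 2.1 Privacy

Write $U\equiv_{\varepsilon,\delta}V$ if $\Pr[U\in S]\le e^\varepsilon\Pr[V\in S]+\delta$ for every set $S$, and likewise with $U$ and $V$ exchanged. Two datasets are *neighbors* if they differ in one client's pair. A randomized function $f$ is $(\varepsilon,\delta)$-DP if $f(X)\equiv_{\varepsilon,\delta}f(X')$ for all neighbors $X,X'$.

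We use three basic facts (see [12]). The relation $\equiv$ is preserved by post-processing. Its parameters add over independent components. To prove it, one may fix any randomness that has the same distribution on both sides, and then average.

Throughout, set $\alpha=\varepsilon/6$, $\beta=\delta/6$, and
$$R=1+\left\lceil\frac{\ln(1/\beta)}{\alpha}\right\rceil,\qquad t=\Delta R,\qquad T=\left\lceil\frac{200\ln(2/\beta)}{\min(\alpha,1)^2}\right\rceil,\qquad N=n+2T^2.$$
Let $\mathsf{Bin}$ be the distribution of the number of heads among $T$ fair coins. Let $\mathsf{Lap}$ be the distribution on $\{-t,\dots,t\}$ with mass proportional to $e^{-\alpha|z|/\Delta}$. All we need about them is the following standard lemma, proved in Appendix A.

**Lemma 2 (Shifts).** *Let $Z$ be a vector with independent coordinates, and let $w$ be an integer vector with at most $k$ nonzero entries. Then $Z\equiv_{k\alpha,k\beta}Z+w$ in each of these cases:*

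*(a) the coordinates have distribution $\mathsf{Bin}$ and $\|w\|_\infty\le2$;*

*(b) the coordinates have distribution $\mathsf{Lap}$ and $\|w\|_\infty\le\Delta$.*

### 2.2 Security

**Encryption.** Let $\mathbb G=\langle g\rangle$ be a DDH group of prime order $q$. Server $P_b$ holds a uniform key $\mathsf{sk}_b\in\mathbb Z_q$ and publishes $\mathsf{pk}_b=g^{\mathsf{sk}_b}$. We write $[\![m]\!]=(g^r,\mathsf{pk}^r m)$ for an ElGamal encryption [13] under the joint key $\mathsf{pk}=\mathsf{pk}_1\mathsf{pk}_2$. Under DDH, ElGamal is secure against chosen-plaintext attacks (IND-CPA) [24].

Multiplying ciphertexts, or raising one to a power, does the same to the plaintexts. Multiplying by a fresh encryption of $1$ *rerandomizes* a ciphertext, turning it into a fresh encryption of the same message. To *open* $(a,c)$ to $P_b$, the other server forms $(a,c/a^{\mathsf{sk}_{3-b}})$, which is an encryption under $\mathsf{pk}_b$, and rerandomizes it under that key. Then $P_b$ decrypts it.

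Elements of $D\cup\{\bot\}$ are encoded as $\ell=O(\log|D|)$ group elements, for instance one per bit, and encrypted componentwise.

**Pseudonyms.** Let $\mathsf H$ be a random oracle from the disjoint union $D\sqcup([2T]\times[T])$ to $\mathbb G$. Under DDH, for a secret uniform $K\in\mathbb Z_q^*$, the function $x\mapsto\mathsf H(x)^K$ is computationally indistinguishable from a random function, even given access to $\mathsf H$ [20].

### 2.3 Setting & Threat Model

Both servers follow the protocol, and the adversary sees the view of one of them. A view consists of the public keys, that server's secret key and randomness, and the messages it receives. The parameters, including $n$, are public. We use the security notion of [3].

**Definition 3.** Let $(\mathcal F,\mathcal L_1,\mathcal L_2)$ be jointly distributed randomized functions of the dataset, where $\mathcal F$ is the output of $P_1$ and $P_2$ has no output. A protocol *securely implements $\mathcal F$ with leakage $(\mathcal L_1,\mathcal L_2)$* if there are efficient simulators with the following property. For every dataset and $b\in\{1,2\}$, the pair (view of $P_b$, protocol output) is computationally indistinguishable from $(\mathsf{Sim}_b,\mathcal F)$, where $\mathsf{Sim}_b$ is run on $\mathcal L_b$ and the ideal output of $P_b$.

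The quantities $n$, $\log|D|$, $\log\Delta$, $1/\varepsilon$, and $\log(1/\delta)$ are polynomially bounded in the security parameter, and $q$ is superpolynomial. As in [3], costs suppress the security parameter. A group element is one unit of communication. An exponentiation, hash, table lookup, arithmetic operation, or random draw is one unit of computation.

## 3 TARGET FUNCTIONALITY

Our target is the mechanism of [7, 18], written as a table with a fixed number of rows. We allow values in $\{0,\dots,\Delta\}$.

> **Figure 1: The functionality $\mathcal F$.**
>
> 1. Form a row $(x,s_x)$ for each index $x$ held by some client. Append rows $(\bot,0)$ until there are $N$ rows. Permute them uniformly, and call the result $(x_j,\sigma_j)_{j\in[N]}$.
> 2. Draw independent $\xi^1,\xi^2\sim\mathsf{Lap}^N$, and set $y=\sigma+\xi^1+\xi^2$.
> 3. Let $Y$ be the table $(x_j,y_j)_{j\in[N]}$, with the label $x_j$ erased whenever $y_j\le2t$.
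> 4. Output the set of rows whose labels remain. All other indices have estimate $0$.

**Accuracy.** We always have $|y_j-\sigma_j|\le2t$. A reported index therefore has error at most $2t$, and an unreported one has sum at most $4t$. So the error is at most $4t=4\Delta R$.

**Large values.** We may assume that $t\le n$. Indeed, if $R>n$, the empty histogram has error at most $n\Delta<\Delta R$, and there is nothing to prove. Otherwise let $\rho=\lceil\Delta R/n\rceil\le\Delta$. Clients submit $\lfloor v_i/\rho\rfloor$, we use the bound $\Delta'=\lfloor\Delta/\rho\rfloor\ge1$ in place of $\Delta$, and $P_1$ multiplies its estimates by $\rho$. Then $\Delta'R\le n$, privacy is unaffected, and the error is at most
$$4\rho\Delta'R+n(\rho-1)\le5\Delta R. \tag{1}$$
From now on $t\le n$. In particular, $q>n\Delta+2t$.

## 4 TECHNICAL OVERVIEW

**Hiding the sizes of the groups.** Server $P_1$ can copy a report without knowing its index. When a client changes its index, its copies move with it. In [3] the number of copies is unbounded, and the proof compares the distributions of the total number of copies of $m$ and of $m+1$ reports.

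We make at most one copy, a *twin*, on a fair coin. We can then simply fix the coin of the changing client, who moves at most two records. If $T$ other clients share its index, their coins hide the move. Otherwise its group has size at most $2T$, and we hide it among a binomial number of dummy groups of each such size. In both cases a $\mathsf{Bin}$ variable is shifted by at most two.

**Hiding the number of groups.** After summing each group, $P_2$ pads the table to $N$ rows. A dummy group, a padding row, and an absent index now all look like a row with sum zero, whose label is never shown. A new index is just a change in one coordinate of a vector of fixed length.

The threshold applies to sums, which twins and dummies do not affect. Hence $T$ enters the cost but not the error.

**Keeping the two apart.** Both servers shuffle the table before either adds noise. So $P_2$ cannot associate its noise samples with the groups it saw, and the noisy table is independent of the group sizes.

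## 5 OUR PROTOCOL

### 5.1 Private Sparse Histograms

A *record* has three encrypted fields: a tag, a label, and a value. A *row* has only the last two. All shuffles are uniform and independent, and **a server rerandomizes every ciphertext that it sends**.

> **Figure 2: The protocol $\Pi$.**
>
> 1. **Client $i$** sends $([\![\mathsf H(u_i)]\!],[\![u_i]\!],[\![g^{v_i}]\!])$ to $P_1$.
> 2. **$P_1$** does the following.
>    - For each $i$, it flips a fair coin $c_i\in\{0,1\}$. If $c_i=1$, it adds a copy of record $i$ with the value replaced by $[\![g^0]\!]$.
>    - For each $k\in[2T]$, it draws $B_k\sim\mathsf{Bin}$. For each $j\in[B_k]$, it adds $k$ copies of $([\![\mathsf H(k,j)]\!],[\![\bot]\!],[\![g^0]\!])$.
>    - It raises all tags to one uniform power $K\in\mathbb Z_q^*$, shuffles the records, and sends them to $P_2$, opening the tags.
> 3. **$P_2$** groups the records by tag. Each group yields a row, consisting of its first label and the product of its values. $P_2$ appends rows $([\![\bot]\!],[\![g^0]\!])$ until there are $N$, applies a shuffle $\pi_2$, and sends the rows to $P_1$.
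> 4. **$P_1$** applies a shuffle $\pi_1$, draws $\xi^1\sim\mathsf{Lap}^N$, and multiplies the $j$th value by $[\![g^{\xi^1_j}]\!]$. It returns the rows, opening the values.
> 5. **$P_2$** draws $\xi^2\sim\mathsf{Lap}^N$. It recovers the exponent of the $j$th value (see Section 6) and adds $\xi^2_j$ to obtain $y_j$. For each $j$ with $y_j>2t$, in order, it sends $y_j$ and opens the $j$th label to $P_1$.
> 6. **$P_1$** outputs the set of (label, $y_j$) pairs that it received.

To define the leakage, draw coins $c_i$ and counts $B_k$ as in Step 2, independently of Figure 1, and put
$$a_x=\sum_{i:\,u_i=x}(1+c_i).$$
Let $\mathcal A$ be the multiset consisting of the nonzero numbers $a_x$, together with $B_k$ copies of $k$ for each $k\in[2T]$. With $Y,\xi^1,\xi^2$ from Figure 1, set
$$\mathcal L_1=(Y,\xi^1),\qquad \mathcal L_2=(Y,\xi^2,\mathcal A).$$

**Theorem 4.** *Under DDH in the random oracle model, $\Pi$ securely implements $\mathcal F$ with leakage $(\mathcal L_1,\mathcal L_2)$.*

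*Proof.* Fix a dataset and $b\in\{1,2\}$. The *clear run* is $\Pi$ with every ciphertext replaced by its plaintext. It determines the output and does not depend on the encryption keys or encryption randomness. The *clear view* of $P_b$ consists of its random choices in this run, the message lengths, and everything opened to it or sent to it unencrypted.

*Removing the encryption.* Given the clear run, the keys, and the randomness of $P_b$, the ciphertexts that $P_b$ receives are independent fresh encryptions. They are under $\mathsf{pk}_b$ if opened, and under $\mathsf{pk}$ otherwise. Replace the latter by encryptions of $1$.

This change is indistinguishable even given the output. A reduction receives $\mathsf{pk}_{3-b}$, picks $\mathsf{sk}_b$, and performs the clear run itself. From the IND-CPA challenger it obtains encryptions $(a,c)$ of either the true plaintexts or $1$, and it converts them to the joint key as $(a,c\,a^{\mathsf{sk}_b})$.

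After the change, the view can be generated from the clear view using fresh keys and encryption randomness. It remains to simulate the clear view jointly with the output.

*The table.* Except with negligible probability, $\mathsf H$ is injective on the at most $N$ points consisting of the clients' indices and $[2T]\times[T]$. Assume that it is. Each held index $x$ then gives a group of size $a_x$ and the row $(x,s_x)$. Each dummy pair $(k,j)$ gives a group of size $k$ and the row $(\bot,0)$. Thus Step 3 produces the rows of Figure 1, up to order.

The shuffle $\pi_{3-b}$ makes their final order uniform, whatever the values of $\mathsf H$, $\pi_b$, and the choices in Step 2. So $(Y,\xi^1,\xi^2)$, defined from the clear run as in Figure 1, has the ideal distribution and is independent of those values. It also determines the output as in Figure 1.

*Simulating $P_1$.* Sample $\pi_1$ and the choices in Step 2 afresh, take $\xi^1$ from the leakage, and read the last message off $Y$. The other incoming messages contain $n$ records and $N$ rows, with nothing opened.

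*Simulating $P_2$.* Sample $\pi_2$ afresh, take $\xi^2$ from the leakage, and use $g^{y_j-\xi^2_j}$ as the opened values. Only the list of opened tags remains, and it is independent of these and of the output. For each entry $a$ of $\mathcal A$, draw a uniform group element and repeat it $a$ times, then shuffle the whole list. This is exactly the distribution of the real list when $x\mapsto\mathsf H(x)^K$ is replaced by a random function, so the two lists are indistinguishable. ∎

**Clients colluding with servers.** Clients receive nothing and draw no noise. The proof therefore also covers semi-honest clients who collude with one server: the simulator is given their inputs and encrypts their reports honestly.

### 5.2 The Privacy Guarantees

In both proofs, $X$ and $X'$ are neighbors that differ at client $i$.

**Lemma 5.** *For $b\in\{1,2\}$, the pair $(Y,\xi^b)$ is $(2\alpha,2\beta)$-DP.*

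*Proof.* A row with sum $0$ has $y_j\le2t$, so its label is always erased and has no effect on $Y$. At most $n+1\le N$ indices occur in $X$ or $X'$. We may therefore build both tables from the same list of labels, namely all these indices followed by copies of $\bot$.

Fix the permutation and $\xi^b$. On both datasets, $Y$ is now the same function of $\sigma+\xi^{3-b}$. The two vectors $\sigma$ differ in at most two coordinates, each by at most $\Delta$. Apply Lemma 2(b). ∎

**Lemma 6.** *The multiset $\mathcal A$ is $(4\alpha,4\beta)$-DP.*

*Proof.* Let client $i$ hold index $u$ in $X$ and $u'$ in $X'$. Since $\mathcal A$ ignores values, we may assume $u\ne u'$. Call $x\in\{u,u'\}$ *heavy* if at least $T$ clients other than $i$ hold it, and *light* otherwise. For each heavy $x$, leave the coins of $T$ such clients random. Fix all other coins, including $c_i$.

The sizes $a_x$ with $x\notin\{u,u'\}$ are now fixed and equal on the two datasets. For a light $x$, the size $a_x$ is fixed on each dataset and is at most $2T$. So on both datasets, $\mathcal A$ is the same function of the vector with coordinates
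$$a_x\quad(x\text{ heavy}),\qquad\qquad B_k+\#\{x\text{ light}:a_x=k\}\quad(k\in[2T]).$$
This vector is a constant plus independent $\mathsf{Bin}$ coordinates. When we pass from $X$ to $X'$, a heavy index changes one entry of the constant by $1+c_i\le2$, and a light index changes at most two entries by $1$. In total at most four entries change, each by at most $2$. Apply Lemma 2(a). ∎

## 6 COMPUTATION AND COMMUNICATION COSTS

Each client computes and sends $\ell+2$ ciphertexts. The first server message has at most
$$2n+T\sum_{k=1}^{2T}k=O(n+T^3)$$
records, and each of the other three has at most $N$ rows. Apart from recovering exponents, the work is $O(\ell)$ per record or row.

To recover exponents we use baby steps and giant steps [22]. Server $P_2$ tabulates $g^e$ for $|e|\le t$, and divides each opened value by $g^t$ until it lands in the table. The $j$th exponent lies in $[-t,\sigma_j+t]$, so at most $\lceil\sigma_j/t\rceil$ divisions are needed. There is no false match because $q>n\Delta+2t$. Since $\sum_j\sigma_j\le n\Delta$ and $\Delta\le t\le n$, the total work is $O(N)$.

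The servers' worst-case cost is therefore
$$O\big((n+T^3)\log|D|\big). \tag{2}$$

*Proof of Theorem 1.* Security is Theorem 4. Part 1 follows from (1), since $R=O(1+\log(1/\delta)/\varepsilon)$.

For Part 2, the output is a function of $Y$, and $\mathcal A$ is independent of $(Y,\xi^1,\xi^2)$. By Lemmas 5 and 6, each pair $(\mathcal F,\mathcal L_b)$ is $(6\alpha,6\beta)$-DP, that is, $(\varepsilon,\delta)$-DP.

Under the hypotheses of Part 3 we have $T=O(\log n)$, so (2) is $O(n\log|D|)$. ∎

## 7 CONCLUSIONS AND OPEN QUESTIONS

With at most one duplicate per report and a table of fixed length, the privacy of two-server sparse histograms follows from the elementary binomial and Laplace mechanisms.

The price is in the overhead. We add $n/2$ twins in expectation and $O(T^3)$ dummy records, with constants far too large for deployment. For constant $\varepsilon$ and inverse-polynomial $\delta$, Bell et al. add only $o(n)$ dummies in expectation, a refinement beyond Theorem 1 that we do not reprove. It would be interesting to reach their concrete efficiency with an equally short analysis.

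## A PROOF OF LEMMA 2

These are the standard calculations for binomial noise [10, 14] and truncated Laplace noise (see [8]).

By composition, it suffices to treat one coordinate $Z$, with mass function $p$. We show that every allowed shift $d$ satisfies
$$\Pr\big[p(Z)>e^\alpha p(Z-d)\big]\le\beta. \tag{3}$$
Summing over the points of a set $S$ then gives $\Pr[Z\in S]\le e^\alpha\Pr[Z+d\in S]+\beta$. The reverse inequality follows by using $-d$ and $S-d$ in place of $d$ and $S$.

**(a)** Let $\gamma=\min(\alpha,1)/5$ and $I=[(1-\gamma)T/2,\,(1+\gamma)T/2]$. Hoeffding's inequality [9, 16] states that $\Pr[|Z-T/2|>r]\le2e^{-2r^2/T}$. Hence
$$\Pr\big[|Z-T/2|>\gamma T/4\big]\le2e^{-\gamma^2T/8}\le\beta.$$
Outside this event both $Z$ and $Z-d$ lie in $I$, because $|d|\le2\le\gamma T/4$.

If $z,z+1\in I$, then $p(z+1)/p(z)=(T-z)/(z+1)$ is a ratio of two numbers in $I$. This ratio and its reciprocal are therefore at most
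$$\frac{1+\gamma}{1-\gamma}\le1+\frac{5\gamma}{2}\le e^{\alpha/2}.$$
At most two such steps lead from $Z$ to $Z-d$, which proves (3).

**(b)** By symmetry, assume $-\Delta\le d\le0$. For $z$ in the support, $p(z)\le e^\alpha p(z-d)$ unless $z-d>t$, which forces $t-\Delta<z\le t$. For such $z$,
$$p(z)=e^{-\alpha(R-1)}\,p(z-t+\Delta)\le\beta\,p(z-t+\Delta).$$
These points thus have total mass at most $\beta$, which proves (3). ∎
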